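\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb,dsfont}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\eins}{\mathds{1}}

\title[An Upper Bound Theorem]{An Upper Bound Theorem\\ for Tomographic Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The geometry of a tomographic sensor fixes the zero pattern of its measurement matrix, and perturbing the non-zero entries is known to improve sparse recovery. We ask how many supports can be recovered if these entries are chosen freely. The answer comes from an upper bound theorem for sparse linear inequalities with arbitrary real coefficients. If each inequality involves at most $\ell$ of the $m$ variables, and any two variables occur together at most $\mu$ times, then the solution set has at most $O_\ell(\mu)^{m/2}$ faces. This is sharp up to the implied constant and improves McMullen's bound by a factor of up to $\Omega_\ell(m)^{m/2}$. We show further that no choice of weights lets linear programming recover more than order $d^{2-1/(\ell-1)}$ random particles in a volume of $d^3$ cells from $\ell$ cameras. For three orthogonal cameras, the weak threshold has order $d^{3/2}$ for every positive weighting.
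\end{abstract}

\maketitle

\section{Introduction}

A sparse nonnegative vector is often the only nonnegative solution of an underdetermined system
\begin{equation}\label{eq:Axb}
Ax=b,\qquad A\in\R^{m\times n},\qquad m\ll n .
\end{equation}
This happens when the columns in its support are independent and are exactly the columns lying in some face of the cone $A\R^n_+$. Average case recovery is therefore a matter of counting faces \cite{DT}.

In particle tomography, the columns of $A$ correspond to cells and the rows to projection rays. Each cell is met by a small number $\ell$ of rays, and two rays have at most one cell in common. Petra and Schn\"orr \cite{PS} studied three orthogonal projections of a $d\times d\times d$ volume. They found that a small \emph{random} perturbation of the non-zero entries of $A$ markedly increases the number $k$ of particles that can be recovered. Their critical values of $k$ grow like $d^{3/2}$, although there are $3d^2$ measurements.

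This raises a question. \emph{If the non-zero entries are designed, with unlimited range and precision, how many faces can the cone have, and can the exponent $3/2$ be improved?} The usual arguments give no answer. With generic weights, all binary vectors have different measurements, so counting measurement vectors is of no use. Volume arguments need lower bounds on subdeterminants, which may here be arbitrarily small. McMullen's upper bound theorem \cite{McM} allows every support of size $m/2-1$ to be recoverable.

We show that the zero pattern alone limits the number of faces to $K^m$, where $K$ depends only on $\ell$. A bound of the same kind, applied to the reduced systems of \cite{PS}, shows that a random support of size $k\le m$ is recovered with probability at most
\begin{equation}\label{eq:intro}
\Big(\frac{O_\ell(1)\, m^{\ell}}{n\,k^{\ell-1}}\Big)^{k},
\end{equation}
for \emph{every} choice of weights and \emph{every} linear objective. For the sensor of \cite{PS}, the choice of weights can consequently move the weak threshold by a bounded factor only.

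\subsection*{Contribution and Organization}
Section \ref{sec:prelim} describes the class of sensors and reviews earlier work. Section \ref{sec:main} contains the main results: a bound on the number of linearly separable sets of cells (Theorem \ref{thm:main}) and the resulting upper bound theorem (Theorem \ref{thm:ubt}). Section \ref{sec:strong} records that worst case recovery stays bounded under all weightings. In Section \ref{sec:weak} we prove \eqref{eq:intro} and a matching recovery guarantee for three cameras. Section \ref{sec:discussion} discusses the scope of these results.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $|X|$ for cardinality, and $\eins$ for the all-ones vector. Inequalities between vectors hold componentwise. The sets $I^+(v)$ and $I^-(v)$ index the positive and negative entries of $v$. Probability and expectation are denoted by $\Pr$ and $\EE$, and logarithms are natural. Faces are nonempty.

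\section{Preliminaries}\label{sec:prelim}

\subsection{Imaging Setup and Representation}

The columns of $A\in\R^{m\times n}$ are indexed by the \textbf{cells} $C=[n]$ and the rows by the \textbf{rays} $R=[m]$. A pair $(r,c)$ with $A_{rc}\ne0$ is an \textbf{edge}. We put $\calN(c)=\{r\colon A_{rc}\neq0\}$ and $\calN(S)=\bigcup_{c\in S}\calN(c)$.

\begin{definition}
Let $\ell\ge2$ and $\mu\ge1$ be integers. A real matrix has \textbf{type $(\ell,\mu)$} if each cell meets at most $\ell$ rays and any two distinct rays have at most $\mu$ cells in common.
\end{definition}

The matrix $A^3_d$ of \cite{PS} is the incidence matrix of the $n=d^3$ cells of $[d]^3$ and the $m=3d^2$ axis-parallel lines. A \textbf{weighting} $\tilde A$ of $A^3_d$ replaces its non-zero entries by arbitrary positive numbers. Every weighting has type $(3,1)$, and the perturbed matrices of \cite{PS} are weightings.

\begin{definition}
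Let $f\in\R^n$. A set $S\subseteq C$ is \textbf{recoverable} by $(A,f)$ if some $x^*\in[0,1]^n$ with support $S$ is the unique solution of
\begin{equation}\label{eq:LP}
\min f^\T x\qquad\text{subject to}\qquad Ax=Ax^*,\quad 0\le x\le\eins .
\end{equation}
\end{definition}

For $f=0$ this covers both notions used in \cite{PS}: uniqueness of a binary vector in $[0,1]^n$ and, after scaling $x^*$, uniqueness in $\R^n_+$. General $f$ covers weighted $\ell_1$-minimization over either set.

\begin{definition}
Let $h\in\R^n$. A set $S\subseteq C$ is \textbf{separable} for $(A,h)$ if there is a \textbf{witness} $y\in\R^m$ with
\[
S=\{c\in C\colon (A^\T y)_c\le h_c\}.
\]
\end{definition}

If $S$ is separable and we keep only the columns in $C'\subseteq C$, then $S\cap C'$ is separable for the smaller system. We use this repeatedly.

\begin{lemma}\label{lem:cert}
A set that is recoverable by $(A,f)$ is separable for $(A,-f)$.
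\end{lemma}
\begin{proof}
A solvable linear program has a strictly complementary pair of optimal solutions \cite{GT}. For \eqref{eq:LP}, its primal member must be $x^*$. Hence $f+A^\T y=\alpha-\beta$ for some $y$ and some $\alpha,\beta\geq0$, where $\alpha_c>0$ iff $x^*_c=0$, and $\beta_c>0$ iff $x^*_c=1$. Thus $(f+A^\T y)_c\le0$ iff $x^*_c>0$.
\end{proof}

\subsection{Counting Bound}

Any $M$ hyperplanes divide a space of dimension at most $p$ into at most
\begin{equation}\label{eq:binom}
\sum_{0\le i\le p}\binom Mi\le\Big(\frac{eM}{p}\Big)^{p},\qquad 0<p\le M,
\end{equation}
open regions \cite[Section 6.1]{Mat}. Here $p$ need not be an integer. The same bound holds for the number of joint outcomes of $M$ tests $g_i(\xi)<0$ with affine functions $g_i$. To see this, fix one point for each outcome and add a small positive constant to all $g_i$. The outcomes do not change, and the points now lie in different open regions.

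\subsection{Related Work}

\subsubsection{Sparse Recovery}
The benefit of perturbing a sparse measurement matrix is studied in \cite{KDXH,PS}, and further camera geometries are treated in \cite{PSS}. The thresholds in \cite{PS,PSS} are derived from the expected dimensions of reduced systems. They do not bound what other weights could achieve. For the non-partite analogue of the unweighted matrix $A^3_d$, Bresler, Guo, Polyanskiy and Yao \cite{BGPY} proved that $3/2$ is the critical exponent for arbitrary decoders. This cannot extend to real weights, as explained in the introduction. Known lower bounds on column sparsity such as \cite{NN} allow real entries, but they concern the restricted isometry property, which exact average case recovery does not require.

\subsubsection{Face Numbers}
By \cite{McM}, a polyhedron given by $n\geq m$ inequalities in $\R^m$ has at most $O(n/m)^{m/2}$ faces. For type $(\ell,\mu)$ the number $n$ can have order $\mu m^2$, and the bound becomes $O(\mu m)^{m/2}$. Fukuda and Szedl\'ak \cite{FS} showed that two variables per inequality suffice to come close to McMullen's bound. Their example is a product of polygons \cite{AZ}, which uses the same pairs of variables many times.

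Better bounds are known under arithmetic assumptions. These include the bound of Graham, Yao and Yao for the triangle inequalities \cite{GYY}, bounds for $0/1$ matrices \cite{ELS}, and bounds in terms of ratios of subdeterminants \cite{Blu}. For $\ell$-sparse \emph{integer} inequalities with coefficients of modulus at most $a$, a volume argument gives at most $(2\ell a)^m$ vertices, see \cite[Eq.~(4)]{Cnt}. We know of no earlier simply exponential bound for arbitrary real coefficients.

\subsubsection{Methods}
Covering a set family by a few small sets, and iterating, is the strategy of the container method \cite{KW,BMS,ST}. Repeated halving at a summable cost also underlies the simply exponential bound on stable matchings by Karlin, Oveis Gharan and Weber \cite{KOW}, and revealing a random part of a solution was used for that problem in \cite{PP}. We pass from $\mu=1$ to general $\mu$ by Clarkson--Shor sampling \cite{CS}, and from separable sets to all faces by Seidel's argument \cite{Sei}. The new ingredient is Lemma \ref{lem:halving}, which constructs containers at a cost that does not depend on the weights.

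\section{Separable Sets and Face Numbers}\label{sec:main}

This section proves the following theorem and derives the upper bound theorem from it.

\begin{theorem}\label{thm:main}
For every $\ell\ge2$ there is a constant $K=\exp(O(\ell\log^2\ell))$ with the following property. If $A\in\R^{m\times n}$ has type $(\ell,\mu)$, $h\in\R^n$ and $0\le k\le m$, then at most $K^m\mu^k$ sets of size $k$ are separable for $(A,h)$.
\end{theorem}

The essential case is $A\ge0$ and $\mu=1$. We reveal a witness on a few random rays, which yields lower bounds for its other coordinates. Apart from a few exceptions, each cell is either excluded by these lower bounds or satisfies its inequality with a margin. Repeating the step makes the margin grow geometrically. A truncation bounds the possible margin, so after a bounded number of rounds only the exceptions are left.

\subsection{Sampling Lower Bounds}\label{sec:sampling}

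We first describe one round. Consider a matrix of type $(\ell,1)$ with $m'$ rays, a vector $w\in\R^{m'}_+$ and a set $G$ of cells. For $c\in G$ let
\[
F_c(u)=\sum_{r\in\calN(c)}f_{rc}(u_r)-\theta_c ,
\]
where the $f_{rc}$ are continuous and nondecreasing on $\R_+$, and assume $F_c(w)\ge0$. For $r\in\calN(c)$, let $t_{rc}\in[0,w_r]$ be the least $t\ge0$ such that $F_c$ remains nonnegative when $w_r$ is replaced by $t$.

Suppose that each edge is \textbf{marked} with probability $q$, and that the marks of the edges at any one ray are independent. Define
\begin{equation}\label{eq:zV}
\begin{aligned}
z_r&=\max\big(\{0\}\cup\{t_{rc}\colon c\in G,\ (r,c)\text{ marked}\}\big),\\
V&=\{c\in G\colon t_{rc}>z_r\text{ for some }r\in\calN(c)\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:round}
We have $0\le z\le w$, $\EE|V|\le m'/q$, and
\begin{equation}\label{eq:margin}
(\ell-1)F_c(w)\ge-F_c(z)\qquad\text{for all } c\in G\setminus V .
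\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $t_{rc}\le w_r$. Fix $r$ and sort the numbers $t_{rc}$ in decreasing order. The $i$-th of them exceeds $z_r$ only if none of the first $i$ edges is marked. So $r$ contributes at most $\sum_{i\ge1}(1-q)^i\le1/q$ to $\EE|V|$.

Let $c\in G\setminus V$. For each $r\in\calN(c)$ we have $z_r\ge t_{rc}$, hence $f_{rc}(w_r)-f_{rc}(z_r)\le F_c(w)$. Summing over $r$ gives $F_c(w)-F_c(z)\le\ell F_c(w)$.
\end{proof}

\subsection{Halving the Number of Cells}

Put
\[
\tau_j=\frac1{\ell-1}\Big(\frac{\ell}{\ell-1}\Big)^{j-1},\qquad
J=\min\{j\ge1\colon 1+\tau_j>2\ell\},\qquad L=\ell+J .
\]
Then $L=O(\ell\log\ell)$. For a matrix with $m$ rows, we call a separable set \textbf{small} if it has at most $m$ elements.

\begin{lemma}\label{lem:halving}
Let $\lambda\ge48^L$ be an integer, let $A\in\R_+^{m\times n}$ have type $(\ell,1)$ with $n\le\lambda m$, and let $h\in\R^n$. There is a family of at most
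\[
\exp\big(432\,\ell J^2\,m\,\lambda^{-1/L}\log\lambda\big)
\]
subsets of $C$, each of size at most $\lambda m/2$, such that at least half of the small separable sets are contained in a member of the family.
\end{lemma}

\begin{proof}
\emph{Step 1: Normalization.} We may assume that a small separable set exists. Fix a witness $y$ for each such set $S$. There are finitely many, so after a slight increase of $h$ we have
\begin{equation}\label{eq:strict}
S=\{c\colon (A^\T y)_c<h_c\}
\end{equation}
for all of them. Adding one large multiple of $\eins$ to all witnesses, and shifting $h$ accordingly, makes them nonnegative.

Next, replace each ray meeting $D$ cells by $\lceil D/(\ell\lambda)\rceil$ copies. Distribute its edges so that each copy receives at most $\ell\lambda$ of them, and give each copy the witness value of the original ray. This preserves \eqref{eq:strict} and the type. Since there are at most $\ell\lambda m$ edges, there are now at most $2m$ rays.

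\medskip\noindent
\emph{Step 2: Random marks.} Put $\eta=\lambda^{-1/L}\le1/48$ and $q_j=\eta^{\ell+j}$. Independently for each round $j=0,\dots,J-1$, let $U_j$ contain each ray independently with probability $\eta$. Mark an edge $(r,c)$ in round $j$ if $\calN(c)\setminus\{r\}\subseteq U_j$ and an independent coin with success probability $q_j\eta^{1-|\calN(c)|}\le1$ succeeds.

Each edge is marked with probability $q_j$. For fixed $r$, the sets $\calN(c)\setminus\{r\}$ are pairwise disjoint because $\mu=1$. Hence the marks at $r$ are independent, and Lemma \ref{lem:round} applies to each round conditionally on the earlier ones. The same marks are used for all $S$.

\medskip\noindent
\emph{Step 3: The rounds.} Fix $S$ and its witness $y$. We construct sets $C_j$ of candidates and $X_j$ of exceptions, starting from $C_0=C$ and $X_0=S$. In round $j$ we apply Lemma \ref{lem:round} with $G=C_j\setminus X_j$, denote the outputs \eqref{eq:zV} by $z^j$ and $V_j$, and put $X_{j+1}=X_j\cup V_j$.

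Round $0$ uses the vector $y$ and the functions $F_c(u)=(A^\T u)_c-h_c$. Define
\[
\sigma_c=h_c-(A^\T z^0)_c,\qquad C_1=\{c\colon\sigma_c>0\},\qquad w=y-z^0\ge0 .
\]
Then $(A^\T w)_c=\sigma_c+(A^\T y)_c-h_c$. For $c\in S$ this gives $0\le(A^\T w)_c<\sigma_c$, so $S\subseteq C_1$. For $c\in C_1\setminus X_1$, \eqref{eq:margin} gives $(A^\T w)_c\ge(1+\tau_1)\sigma_c$. For $c\in C_1$ we now introduce the truncated sum
\[
\Phi_c(u)=\sum_{r\in\calN(c)}\min\{A_{rc}u_r,\,2\sigma_c\}.
\]
It satisfies $\min\{(A^\T w)_c,2\sigma_c\}\le\Phi_c(w)\le(A^\T w)_c$. Since $\tau_1\le1$, the following holds for $j=1$:
\begin{equation}\label{eq:invariant}
S\subseteq C_j,\qquad\quad \Phi_c(w)\ge(1+\tau_j)\sigma_c\quad\text{for all }c\in C_j\setminus X_j .
\end{equation}

Round $j$, for $1\le j<J$, uses the vector $w$ and the functions $F_c=\Phi_c-(1+\tau_j)\sigma_c$. This is permitted by \eqref{eq:invariant}. Put
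\[
C_{j+1}=\{c\in C_j\colon\Phi_c(z^j)<\sigma_c\}.
\]
For $c\in S$ we have $\Phi_c(z^j)\le\Phi_c(w)<\sigma_c$, so $S\subseteq C_{j+1}$. For $c\in C_{j+1}\setminus X_{j+1}$ we have $-F_c(z^j)>\tau_j\sigma_c$, so \eqref{eq:margin} yields
\[
\Phi_c(w)\ge\Big(1+\tau_j+\frac{\tau_j}{\ell-1}\Big)\sigma_c=(1+\tau_{j+1})\sigma_c .
\]
Thus \eqref{eq:invariant} holds for all $1\le j\le J$. But $\Phi_c(w)\le2\ell\sigma_c<(1+\tau_J)\sigma_c$ for every $c\in C_1$. We conclude that
\begin{equation}\label{eq:container}
S\subseteq C_J\subseteq X_J .
\end{equation}

\medskip\noindent
\emph{Step 4: Size estimates.} We have $|X_0|\le m$ and $\EE|V_j|\le2m/q_j$. Since $4\eta+2\le4$ and $q_{j+1}=\eta q_j$, induction gives $\EE|X_j|\le4\eta m/q_j$ for $0\le j\le J$.

Let $U=\bigcup_jU_j$. Let $\Lambda$ be the set of triples $(j,r,c)$ such that $c\in X_j$ and $(r,c)$ is marked in round $j$. The set $X_j$ is independent of the marks of round $j$, and $q_J=1/\lambda$. Therefore
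\[
\EE|X_J|\le4\eta\lambda m,\qquad \EE|\Lambda|\le4\ell J\eta m,\qquad \EE|U|\le2J\eta m .
\]
Put $p=24\ell J\eta m$. By Markov's inequality, each of the conditions
\begin{equation}\label{eq:good}
|X_J|\le\lambda m/2,\qquad|\Lambda|\le p,\qquad|U|\le p
\end{equation}
fails with probability at most $1/6$. Averaging over $S$, we can fix the sets $U_j$ and the marks so that \eqref{eq:good} holds for at least half of the small separable sets. Our family consists of their sets $C_J$. By \eqref{eq:container}, it only remains to count these.

\medskip\noindent
\emph{Step 5: Counting.} The set $C_J$ can be computed from $\Lambda$ and the restriction $\xi$ of $y$ to $U$. Indeed, round $j$ uses exactly the marked edges $(r,c)$ with $c\in C_j$ and $(j,r,c)\notin\Lambda$. For such an edge, $A_{rc}t_{rc}$ is the positive part of
\begin{equation}\label{eq:formulas}
\begin{aligned}
&h_c-\sum_{s\in\calN(c)\setminus\{r\}}A_{sc}\xi_s&&\text{if }j=0,\\
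&(1+\tau_j)\sigma_c-\sum_{s\in\calN(c)\setminus\{r\}}\min\{A_{sc}(\xi_s-z^0_s),\,2\sigma_c\}&&\text{if }j\ge1 .
\end{aligned}
\end{equation}
The truncation at $r$ itself plays no role, because $F_c(w)\ge0$ shows that the second expression is at most $2\sigma_c$.

Fix $\Lambda$ and regard this computation as a procedure with input $\xi\in\R^U$. Each round needs at most four successive batches of comparisons:
\begin{enumerate}
\item those that evaluate the minima in \eqref{eq:formulas};
\item at each ray, all pairwise comparisons among $0$ and the expressions \eqref{eq:formulas} divided by $A_{rc}$, which determine $z^j_r$;
\item those that evaluate the minima in $\Phi_c(z^j)$;
\item those that decide membership in $C_{j+1}$.
\end{enumerate}
Round $0$ needs only (2) and (4). Given the outcomes of all earlier batches, the quantities compared in a batch are fixed affine functions of $\xi$. By Step 1, a batch contains at most $M=\ell^2\lambda^2m$ comparisons. As $|U|\le p\le M$, it has at most $(eM/p)^p\le\lambda^{4p}$ outcomes by \eqref{eq:binom}. So at most $\lambda^{16Jp}$ sets $C_J$ arise for a given $\Lambda$.

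Finally, $\Lambda$ consists of at most $p$ out of at most $J\ell\lambda m$ triples. By \eqref{eq:binom}, this leaves at most $\lambda^{2p}$ possibilities. The family thus has at most $\lambda^{18Jp}$ members, as asserted.
\end{proof}

\begin{proposition}\label{prop:linear}
There is a constant $K_0=\exp(O(\ell\log^2\ell))$ such that, for every $A\in\R_+^{m\times n}$ of type $(\ell,1)$ and every $h$, there are at most $K_0^m$ small separable sets.
\end{proposition}
\begin{proof}
Let $\phi_i$ be the largest number of small separable sets among such systems with $m$ rows and at most $2^im$ columns. Choose $i_0=O(L\log L)$ with
\[
2^{i_0}\ge48^L\qquad\text{and}\qquad432\,\ell J^2\sum_{i>i_0}i\,2^{-i/L}\le1 .
\]
For $i>i_0$, apply Lemma \ref{lem:halving} with $\lambda=2^i$ and restrict the system to each member of the family. This gives
\[
\phi_i\le2\exp\big(432\,\ell J^2m\,i\,2^{-i/L}\big)\,\phi_{i-1}.
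\]
For $i\le i_0$ we have $\phi_i\le(e2^{i_0})^m$ by \eqref{eq:binom}. Hence $\phi_i\le2^i(e^22^{i_0})^m$ for all $i\ge0$.

Given any system, delete the cells that lie in no small separable set. At most $\binom m2$ cells meet two or more rays. On the cells with $\calN(c)=\{r\}$, the traces of the separable sets are nested, so at most $m$ of these cells remain for each $r$. The same holds for the cells with $\calN(c)=\emptyset$. Thus at most $2m^2$ cells remain, and we may take $2^i\le4m\le4^m$. The claim follows with $K_0=4e^22^{i_0}$.
\end{proof}

\subsection{Signed Weights and Overlapping Rays}

\begin{proof}[Proof (Theorem \ref{thm:main})]
First let $\mu=1$. Replace each row of $A$ by its positive and its negative part, and each coordinate $y_r$ by the pair $(y_r,-y_r)$. The new matrix is nonnegative, has type $(\ell,1)$ and $2m$ rows, and $A^\T y$ is unchanged. By Proposition \ref{prop:linear}, $(A,h)$ has at most $K_0^{2m}$ small separable sets.

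For general $\mu$, say that two distinct cells \emph{conflict} if they share at least two rays. Each cell conflicts with at most $\Delta-1$ others, where $\Delta=\ell^2\mu$. In each separable set $S$ of size $k$, choose a maximal conflict-free subset $T$. Let $\mathcal T_i$ be the family of the sets $T$ of size $i$ obtained in this way.

Select each cell independently with probability $1/\Delta$. Let $\Omega$ consist of the selected cells that conflict with no selected cell. The columns in $\Omega$ form a matrix of type $(\ell,1)$. For $T\in\mathcal T_i$,
\[
\Pr(T\subseteq\Omega)\ge\Delta^{-i}(1-1/\Delta)^{(\Delta-1)i}\ge(e\Delta)^{-i}.
\]
If $T\subseteq\Omega$, then $S\cap\Omega=T$ by maximality, so $T$ is separable for the system restricted to $\Omega$. Taking expectations gives $|\mathcal T_i|\le K_0^{2m}(e\Delta)^i$.

The set $S\setminus T$ lies among the at most $\Delta k$ cells that conflict with a cell of $T$. The number of sets $S$ is therefore at most
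\[
K_0^{2m}\sum_{i=0}^k(e\Delta)^i\frac{(\Delta k)^{k-i}}{(k-i)!}\le K_0^{2m}(e^2\Delta)^k .
\]
Since $k\le m$, we can take $K=e^2\ell^2K_0^2$.
\end{proof}

\subsection{The Upper Bound Theorem}

\begin{theorem}\label{thm:ubt}
If $A\in\R^{m\times n}$ has type $(\ell,\mu)$, then each polyhedron $\{y\colon A^\T y\ge h\}$, and also the cone $A\R^n_+$, has at most
\[
2\,(2K)^m\mu^{\lfloor m/2\rfloor}
\]
faces.
\end{theorem}
\begin{proof}
The faces of $A\R^n_+$ correspond bijectively to those of its dual cone $\{y\colon A^\T y\ge0\}$. So it suffices to treat a nonempty polyhedron.

Intersect it with a cube whose interior meets the relative interior of each face. Then lower all right-hand sides by small generic amounts, which refines the normal fan. Neither operation changes the type or decreases the number of faces. We obtain a simple $m$-polytope in which exactly $k$ inequalities are tight on the relative interior of a face of codimension $k$. They form a separable set that determines the face. By Theorem \ref{thm:main}, there are at most $K^m\mu^{\lfloor m/2\rfloor}$ faces of codimension $\lfloor m/2\rfloor$.

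Following \cite{Sei}, take a generic linear function. At each vertex, $\lceil m/2\rceil$ edges all ascend or all descend. They span a face of codimension $\lfloor m/2\rfloor$, of which the vertex is the lowest or the highest point. Hence there are at most $2K^m\mu^{\lfloor m/2\rfloor}$ vertices, and each lies in $2^m$ faces.
\end{proof}

\begin{remark}
For $\mu\ge3$, a product of $\lfloor m/2\rfloor$ polygons with $\mu$ sides, times a segment if $m$ is odd, has type $(2,\mu)$ and at least $\mu^{\lfloor m/2\rfloor}$ vertices. The cube has type $(2,1)$ and $3^m$ faces. So Theorem \ref{thm:ubt} is sharp up to the value of $K$.
\end{remark}

\begin{corollary}
For every weighting $\tilde A$ of $A_d^3$, the cone $\tilde A\R^n_+$ has $2^{\Theta(d^2)}$ faces, with absolute implied constants.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:ubt}. A nonnegative vector supported in a fixed coordinate plane is the unique nonnegative solution of its system: the rays parallel to the plane exclude all other cells, and the remaining rays measure its entries. This gives $2^{d^2}$ faces.
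\end{proof}

\begin{remark}\label{rem:stable}
Widely separated weights make Proposition \ref{prop:linear} a statement about stable matchings. Let each ray rank its cells by distinct integers $\rho_r(c)$, larger being better. A set $S$ of cells with disjoint neighborhoods is \emph{stable} if every $c\notin S$ meets a ray that has a cell in $S$ and prefers it to $c$. Put $A_{rc}=(\ell+1)^{-\rho_r(c)}$ on the edges and $h=\ell\eins$. Then $S$ is separable, with $y_r=1/A_{rc}$ if $r$ meets $c\in S$, and $y_r=0$ if $r\notin\calN(S)$. So a linear $\ell$-uniform hypergraph on $m$ vertices has at most $K_0^m$ stable matchings. The case $\ell=2$ is the theorem of \cite{KOW}, for which much better constants are known \cite{KWY}.
\end{remark}

\section{Strong Recovery}\label{sec:strong}

In \cite[Section 4.2]{PS} the Kruskal rank of the perturbed matrix is expected to grow with $d$. This rank is the largest $k$ such that any $k$ columns are independent. A local obstruction rules out such growth.

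\begin{proposition}
For $d\ge4$, every weighting $\tilde A$ of $A^3_d$ has Kruskal rank at most $33$. Some nonnegative vector with at most $17$ non-zero entries is not the unique nonnegative solution of its system.
\end{proposition}
\begin{proof}
A $3\times3\times4$ block has $36$ cells and meets $9+12+12=33$ rays. So any $34$ of its cells support a null vector $v\ne0$. The positive and negative parts of $v$ have the same measurements, and one of them has at most $17$ non-zero entries.
\end{proof}

\section{Weak Recovery}\label{sec:weak}

In this section $S$ is a uniformly random set of $k$ cells. The matrix and the objective are fixed before $S$ is drawn. By averaging, the results also hold if they are random and independent of $S$.

\subsection{Reduced Systems}

Applied to the whole matrix, Theorem \ref{thm:main} says little when $k\ll m$. As in \cite[Section 5.1]{PS}, we therefore pass to the rays that $S$ meets. This replaces $K^m$ by $K^{\ell k}$.

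\begin{theorem}\label{thm:weak}
Let $A\in\R^{m\times n}$ have type $(\ell,\mu)$, let $f\in\R^n$, and let $1\le k\le\min\{m,n\}$. Then
\begin{equation}\label{eq:weak}
\Pr\big(S\text{ is recoverable by }(A,f)\big)\le\Big(\frac{(eK)^\ell\,\mu\,m^\ell}{n\,k^{\ell-1}}\Big)^{k}.
\end{equation}
\end{theorem}
\begin{proof}
Put $s=\min\{\ell k,m\}\geq k$. For a recoverable set $S$ of size $k$, choose a set $R'\supseteq\calN(S)$ of $s$ rays. Consider the reduced system with rows $R'$ and columns $\{c\colon\calN(c)\subseteq R'\}$. It has type $(\ell,\mu)$, and by Lemma \ref{lem:cert} the set $S$ is separable for it. By Theorem \ref{thm:main}, the number of recoverable sets of size $k$ is at most
\begin{equation}\label{eq:count}
\binom ms K^s\mu^k\le\Big(\frac{eKm}{k}\Big)^{\ell k}\mu^k .
\end{equation}
Now divide by $\binom nk\ge(n/k)^k$.
\end{proof}

\begin{remark}
For fixed $\ell$ and $\mu$, with $m=O(d^2)$ and $n=d^3$, the bound \eqref{eq:weak} is at most $2^{-k}$ once $k$ exceeds a constant multiple of $d^{2-1/(\ell-1)}$. For the four-camera sensor of \cite{PSS} this is $d^{5/3}$. In particular, no weights sustain a fixed positive number of particles per ray as $d\to\infty$.
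\end{remark}

\begin{remark}
The bound \eqref{eq:weak} also holds for $\ell_1$-minimization of signed vectors with uniformly random signs. Apply \eqref{eq:count} with $f=\eins$ to the matrix $(A,-A)$, which has type $(\ell,2\mu)$, and divide by $2^k\binom nk$.
\end{remark}

\subsection{Three Cameras}

For $A^3_d$ the order given by Theorem \ref{thm:weak} is attained by all weightings at once. The proof starts from the observation, also used in \cite{KDXH,PS}, that the positive and negative parts of a null vector meet the same rays.

\begin{proposition}\label{prop:lower}
Let $k=\kappa d^{3/2}$. There is an absolute constant $B$ such that the following holds with probability at least $1-B\kappa^4$. For every weighting $\tilde A$ of $A_d^3$ and every $x^*\ge0$ with support $S$, the set $\{x\ge0\colon\tilde Ax=\tilde Ax^*\}$ is a singleton.
\end{proposition}
\begin{proof}
Suppose $x\ne x^*$ is a second solution. Put $Q=I^-(x-x^*)\subseteq S$ and $Q^+=I^+(x-x^*)$. These sets are disjoint and nonempty, and $\calN(Q)=\calN(Q^+)$.

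We grow a set $T\subseteq Q$, starting from one cell. A \emph{step} chooses a cell $g\in Q^+$ that has a ray in $\calN(T)$, called the base ray, and a ray outside $\calN(T)$. For each ray of $g$ outside $\calN(T)$, it adds to $T$ a cell of $Q$ on that ray. Let $t=|T|$, let $\nu$ be the number of the $3d$ coordinate planes that meet $T$, and put $\chi=3t/2-\nu$. Initially $\chi=-3/2$.

If $g$ has exactly one ray in $\calN(T)$, the step adds two cells and at most three planes. These are the plane through $g$ perpendicular to the base ray, and one further plane for each added cell. Call the step \emph{regular} if all three are new, in which case $\chi$ is unchanged. If $g$ has two rays in $\calN(T)$, then all planes through $g$ already meet $T$, and the step adds one cell and at most one plane. Thus every step that is not regular increases $\chi$ by at least $1/2$.

If no step is possible, then $\chi\ge0$. Indeed, let a plane $H$ contain $c\in T$. Choose a ray of $c$ in $H$ and a cell $g\in Q^+$ on it. The other ray of $g$ in $H$ belongs to $\calN(T)$ and misses $c$. So $H$ contains a second cell of $T$, and $2\nu\le3t$.

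We stop as soon as $\chi\ge0$. At that time at most three steps have been irregular. The first step always results in $t=3$ and $\nu=6$, so the final set has $t\ge4$.

We next count the possible final sets of size $t$, up to permutations of the planes in each direction. Form a rooted ordered tree whose root is the initial cell and whose other nodes are the steps. The parent of a step is the node at which its base ray entered $\calN(T)$. There are at most $t$ nodes, hence at most $4^t$ trees. Label each step either as irregular or, if it is regular, by its base ray, which is one of the at most six rays of the cells added at its parent. Name each plane by the node at which it first appears and an index in $\{1,2,3\}$. The cells of a regular step are then determined by its label and the cells of its parent. The irregular steps add at most six cells, which are specified by at most $18$ names. So there are at most $4^t7^t(3t+1)^{18}\le B_0^t$ classes, for an absolute constant $B_0$.

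Each class contains at most $d^\nu\le d^{3t/2}$ sets. Each of these lies in $S$ with probability at most $(k/d^3)^t=\kappa^td^{-3t/2}$. The failure probability is therefore at most
\[
\min\Big\{1,\sum_{t\ge4}(B_0\kappa)^t\Big\}\le(2B_0\kappa)^4 .\qedhere
\]
\end{proof}

Combining Proposition \ref{prop:lower} with Theorem \ref{thm:weak} answers the question of the introduction.

\begin{corollary}\label{cor:three}
There are absolute constants $B,B'$ such that, for every $d$, every weighting $\tilde A$ of $A^3_d$, every $f$, and $1\le k=\kappa d^{3/2}\le\min\{3d^2,d^3\}$,
\[
1-B\kappa^4\;\le\;\Pr\big(S\text{ is recoverable by }(\tilde A,f)\big)\;\le\;\Big(\frac{B'}{\kappa^2}\Big)^{k}.
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

Corollary \ref{cor:three} is consistent with the gains observed in \cite{PS}. It shows that the ratio of the weak thresholds of any two weightings stays bounded as $d\to\infty$. Our constants are far too large to predict this ratio at practical resolutions, and we do not determine the best constant that a design can achieve.

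The weights must be chosen before the particles. If $S$ is known, raise the weights of the first camera to $1+\varepsilon$ outside $S$ and leave all others equal to $1$. The total intensities of the first two images then differ by $\varepsilon\sum_{c\notin S}x_c$, which forces every nonnegative solution to vanish outside $S$. Theorem \ref{thm:weak} thus does not concern statements in which the perturbation may depend on the signal, such as the last theorem of \cite[Section 3.3]{PS}.

The bounds apply to recovery by \eqref{eq:LP}, and not to arbitrary decoders. With generic weights, exhaustive search recovers every binary vector from exact data. Beyond the threshold, the measurements therefore still determine the particles, but no linear objective selects them.

\section{Conclusions}

The number of faces of a sparse polyhedron is controlled by how often pairs of variables occur together, whatever the coefficients are. For a tomographic sensor, this number is simply exponential in the number of rays. The same count, applied to reduced systems, bounds the weak threshold in terms of the incidence geometry alone, and for three orthogonal cameras it gives the exact order $d^{3/2}$. The optimal growth of $K$ with $\ell$ remains open.

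\end{document}
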